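# A Short Proof of the Failure Bound for UCB Exploration in Fixed-Budget Bayesian Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the $\tilde O(\sqrt{K/n})$ bound of Zhu and Qiu (2024) on the failure probability of random effect UCB exploration (RUE) with $K$ arms and budget $n$. We give a short, self-contained proof. It follows a single number, the lowest value that the largest index takes during the run, and shows that the best arm ends with both the most pulls and the highest sample mean. No confidence interval for the shrinkage estimates is needed. The published statement omits a factor $1/\sigma_0$, where $\sigma_0^2$ is the prior variance, and we show that it is false without this factor. We prove it with the factor restored and every other constant unchanged.

## 1 Introduction

We consider fixed-budget best-arm identification (BAI), in which an agent spends $n$ pulls on $K$ arms and then names the arm it believes to be best (Audibert et al., 2010). Zhu and Qiu (2024) draw the arm means from a Gaussian prior and propose RUE, an upper confidence bound (UCB) algorithm built on the estimates of Zhu and Kveton (2022). Their main result, Theorem 5.1 of that paper, bounds the probability that RUE names a wrong arm.

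The analysis is delicate because RUE shrinks each sample mean toward a pooled mean with adaptively chosen weights. Every pull therefore moves every index. The original proof seeks confidence intervals for all the shrinkage estimates, runs two inductions over the rounds, and then separates the best arm's pull count from the prior gap.

This paper makes three contributions. First, we correct the scale of the published bound. Second, we bound the prior gap with one change of measure and Jensen's inequality. Third, we prove the corrected bound using concentration of ordinary sample means only. Complete proofs appear in the appendix, and they use no lemma from the earlier papers.

## 2 The Published Bound: A Missing Scale Factor

Let $e_n$ be the failure probability of RUE. Let $\sigma_0^2$ be the prior variance, $\nu^2$ the sub-Gaussian parameter of the noise, and $\sigma^2=\nu^2/\delta$ the variance used by the algorithm, where $0<\delta\le1$. Denote

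$$\lambda=\frac{\sigma^2}{\sigma_0^2},\qquad \beta_1=1+\frac1{K(1+\lambda)},\qquad \rho=\sqrt{\frac{K(\sigma_0^2+\sigma^2)+\lambda}{K(\sigma_0^2+\sigma^2)+\sigma_0^2}},\qquad \eta=\frac1{1+4\rho},$$

$$c_K=4\sqrt2\,\log K\sqrt{\log\frac{K}{4\sqrt{2\pi}\log K}}+\frac2{\sqrt{2\pi}},$$

and put $H_b=(K+\lambda)\sigma^2$, $m=\beta_1\eta^2/\lambda$ and $\gamma=2(1+\eta)c_K$. For $n\ge4(K-1)$, the published inequality is

$$e_n\le\gamma\sqrt{\frac{H_b(K-1)\log n}{nK}}+\gamma\sqrt{\frac{H_b\log n}{K(n-4(K-1))}}+2Kn^{1-mK}+2Kn^{1-\frac{\sigma^2m}{\delta(2\sigma_0^2+\sigma^2)}}.\tag{1}$$

The constant $c_K$ is real only for $K\ge36$, so this is the range in which (1) has a meaning. The first two terms carry the units of the rewards, whereas $e_n$ has none. This leads to a counterexample.

**Proposition 2.1.** *Fix $K\ge36$. Take Gaussian noise of variance $\nu^2$, with $\sigma_0^2=1/n$, $\sigma^2=1/n^2$ and $\delta=1/300$. Then (1) fails for all large $n$.*

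The repair is to replace $\gamma$ by $\gamma/\sigma_0$. This appears to be the intended statement. The factor is present in the proof outline of Zhu and Qiu (2024, Section 5.2), and their simple regret bound is exactly $2\sigma_0\sqrt{2\log K}$ times the repaired right side.

## 3 The Bayesian Model and the Prior Gap

The means $\mu_1,\dots,\mu_K$ are independent $\mathcal N(\mu_0,\sigma_0^2)$ variables. Given the means, the rewards $r_{k,j}$ are independent, and each $r_{k,j}-\mu_k$ is centered and $\nu^2$-sub-Gaussian. Write $i^*$ for the best arm, $\mu_*$ for its mean, and $\Delta_{\min}=\min_{k\ne i^*}(\mu_*-\mu_k)$.

Define $a_K=\sqrt{2\log K}$ for $K\ge37$, and $a_K=2.12$ for $2\le K\le36$. Then $a_K\ge2.12$ and $a_K^2\ge\log K$. Moreover, $a_K$ bounds the expected maximum of $K$ independent standard normal variables (Fact 2 in the appendix).

**Theorem 3.1.** *For every $K\ge2$ and $\alpha>0$, we have $\Pr(\Delta_{\min}\le\alpha)\le a_K\alpha/\sigma_0$.*

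## 4 Algorithm

### 4.1 Estimation

We call the situation after $t$ pulls *state $t$*. Let $T_{k,t}$ be the pull count of arm $k$ in that state, and $\bar r_{k,t}$ its sample mean. Denote

$$y_{k,t}=\frac{T_{k,t}}\lambda,\qquad v_{k,t}=\frac1{1+y_{k,t}},\qquad w_{k,t}=1-v_{k,t},\qquad W_t=\sum_kw_{k,t}.$$

Since $T_{k,t}v_{k,t}=\lambda w_{k,t}$, the estimates of Zhu and Qiu (2024) can be written as

$$\bar r_{0,t}=\frac{\sum_kw_{k,t}\bar r_{k,t}}{W_t},\qquad \hat\mu_{k,t}=\bar r_{0,t}+w_{k,t}(\bar r_{k,t}-\bar r_{0,t}),\qquad \tau_{k,t}^2=\sigma_0^2\Big(v_{k,t}+\frac{v_{k,t}^2}{W_t}\Big).\tag{2}$$

As in their analysis, $\sigma_0^2$ and $\sigma^2$ are known and $\mu_0$ is not.

### 4.2 Random-Effect UCB Exploration

RUE begins with two pulls of every arm. In each state $t=2K,\dots,n-1$, it pulls an arm that maximizes the index

$$U_{k,t}=\hat\mu_{k,t}+\sqrt{2\tau_{k,t}^2\log n}.$$

It returns $J_n=\arg\max_k\hat\mu_{k,n}$. Ties are broken by any fixed rule.

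## 5 Analysis

The probability $e_n=\Pr(J_n\ne i^*)$ is taken over the means and the rewards. We first give a bound with a free parameter $\theta$.

**Theorem 5.1.** *Let $K\ge2$, $n\ge\max\{140,4(K-1)\}$ and $\lambda\le K/23$. For every $0<\theta\le0.205$,*

$$e_n\le\frac53(1.05+\theta)\,a_K\sqrt{\frac{\lambda(K+3)\log n}n}+Kn^{2-2b},\qquad\text{where } b=\frac{\theta^2}{\delta(2+\lambda)}.$$

The choice $\theta=\eta\sqrt{\beta_1}$ gives the theorem of Zhu and Qiu.

**Theorem 5.2.** *Let $K\ge36$ and $n\ge4(K-1)$. For all $\sigma_0,\sigma>0$ and $0<\delta\le1$, inequality (1) holds with $\gamma/\sigma_0$ in place of $\gamma$. In particular, it holds as printed whenever $\sigma_0\ge1$.*

### 5.1 Discussion

The condition $\lambda\le K/23$ loses nothing, because the term $2Kn^{1-mK}$ exceeds one when it fails. Theorem 5.1 also improves on the corrected bound. It lowers $c_K\asymp(\log K)^{3/2}$ to order $\sqrt{\log K}$, removes the third term, and doubles the exponent of the fourth.

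The proof dispenses with the joint density of order statistics, the two inductions, the decoupling step, and the variance lemmas of Zhu and Kveton (2022).

One step of the original argument has to be replaced. Appendix A.3 of Zhu and Qiu (2024) bounds the tail of $\bar r_{0,t}-\mu_k$ with a variance proxy of order $1/K$, computed for $\bar r_{0,t}-\mu_0$ with the weights held fixed. However, the weights are adaptive, and $\bar r_{0,2K}-\mu_k$ already has variance at least $(1-1/K)\sigma_0^2$. We apply concentration to the pooled mean only in state $2K$, when the weights are equal. After that, Lemma A.1 controls it deterministically.

### 5.2 Proof Outline

Define the level

$$z=\min_{2K\le t<n}\ \max_kU_{k,t}.\tag{3}$$

Every arm chosen by the index rule has index at least $z$. Hence an arm with many pulls cannot lie far below $z$. When the prior gap is not small, this makes $i^*$ the most pulled arm.

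In a state attaining the minimum, every index is at most $z$. Hence an arm with few pulls must lie far below $z$, which is the content of Lemma A.1. This gives $i^*$ the highest sample mean.

By (2), an arm with both properties has the highest estimate, whatever the amount of shrinkage.

## 6 Related Work

The algorithm and the target bound are due to Zhu and Qiu (2024), as is the plan of comparing the prior gap with a confidence width. We know of no other proof of their theorem. Bounding suboptimal pulls through the index inequality is the classical argument of Auer et al. (2002), which Audibert et al. (2010) used for BAI.

Han et al. (2024) describe the pull counts of ordinary UCB through a common index value in a noiseless model. Our level $z$ is a pathwise counterpart of that value, for indices that interact. Running minima of indices also appear in Weber's (1992) proof of the Gittins index theorem.

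Shen (2027, Theorem 2.1) bounds top gaps of dependent Gaussian vectors by splitting according to the maximizing coordinate. That result already gives the order $\sqrt{\log K}$ in Theorem 3.1. We combine the same split with the classical Cameron–Martin shift to obtain the constant needed here.

Atsidakou et al. (2022) and Huang et al. (2026) prove lower bounds on the Bayesian failure probability that are driven by near ties. Proposition 2.1 uses this mechanism.

## 7 Conclusions

The failure bound for RUE, with its scale corrected, follows from three elementary probability estimates and a deterministic argument about the level $z$. Like the original analysis, ours assumes a Gaussian prior and known variances. We have not revisited the separate bound on simple regret.

## A Appendix

### A.1 Proof of Theorem 3.1

By rescaling, take $\mu_0=0$ and $\sigma_0=1$, and let $M=\max_k\mu_k$. The law of $\mu_1-\alpha$ has density $e^{-\alpha x-\alpha^2/2}$ with respect to that of $\mu_1$. By symmetry,

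$$\Pr(\Delta_{\min}>\alpha)=K\Pr\Big(\mu_1-\alpha>\max_{k>1}\mu_k\Big)=K\,\mathbb E\big[e^{-\alpha\mu_1-\alpha^2/2};\,\mu_1=M\big]=\mathbb E\,e^{-\alpha M-\alpha^2/2}.\tag{4}$$

Put $u=a_K\alpha\ge\alpha$. By Jensen's inequality, the last expression is at least $e^{-u-u^2/2}\ge1-u$. ∎

### A.2 Proof of Proposition 2.1

Here $\rho=1$, $m\ge n/25$ and $H_b=O(n^{-2})$, and the last term of (1) is at most $2Kn^{-3}$. So the right side of (1) is $O(n^{-3/2}\sqrt{\log n})$.

Condition on the first $n$ rewards of every arm, which determine $J_n$. The means are then independent Gaussians with variance $s^2=(n+300n^3)^{-1}$. Their posterior means are i.i.d. Gaussian with variance $\sigma_0^2-s^2=300n^2s^2$. By (4) and $\mathbb EM>0$, the two largest posterior means are within $s$ of each other with probability $\Omega(1/n)$.

On that event, some other arm has posterior mean at least that of $J_n$ minus $s$. It beats $J_n$ with posterior probability at least $\Phi(-1/\sqrt2)$, where $\Phi$ is the standard normal distribution function. Thus $e_n=\Omega(1/n)$, which contradicts (1) for large $n$. ∎

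### A.3 Proof of Theorem 5.1

Rescaling the rewards, together with $\sigma_0$, $\sigma$ and $\nu$, changes neither $\lambda$, $\delta$ nor the choices of RUE. So take $\sigma_0^2=1/(2\log n)$. We omit subscripts when the arm and the state are clear. From (2) and $w=yv$,

$$\frac{U-z}v=\bar r_0-z+\sqrt{1+y+1/W}-y(z-\bar r).\tag{5}$$

From state $2K$ on, we have $w\ge w_0:=2/(2+\lambda)$ and $W\ge Kw_0\ge1$. Denote

$$N=\Big\lfloor\frac{n-1}{K+3}\Big\rfloor,\qquad \alpha=(1.05+\theta)\sqrt{\frac\lambda N},\qquad p=\frac{a_K\alpha}{\sigma_0},\qquad B=\sqrt{1+\frac1{4\lambda}}.$$

The hypotheses give $n\ge3K+10$. Hence $N\ge3$ and $N\ge\frac34(N+1)\ge\frac{3n}{4(K+3)}$. Since $1.02\sqrt{8/3}<5/3$, it suffices to prove

$$e_n\le1.02\,p+Kn^{2-2b}.\tag{6}$$

We may assume $1.02p<1$ and $b>1$, as (6) is otherwise trivial. The first condition gives $\sqrt{N/\lambda}>1.02\cdot1.05\cdot2.12\sqrt{2\log140}>7$. The second gives $\nu^2=\delta\lambda\sigma_0^2<\sigma_0^2$.

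**Three events.** Let $\bar r_k(T)$ be the average of the first $T$ rewards of arm $k$, with $\bar r_k(\infty)=\mu_k$. Define

$$\begin{aligned}
\mathcal E_1&=\{\Delta_{\min}>\alpha\},\\
\mathcal E_2&=\big\{|\bar r_k(T)-\bar r_k(T')|^2\le\theta^2w_0\lambda\big(\tfrac1T-\tfrac1{T'}\big)\text{ for all }k\text{ and all }T<T'\text{ in }\{2,\dots,n,\infty\}\big\},\\
\mathcal E_3&=\{\mu_*+\alpha/2\le\bar r_{0,2K}+B\}.
\end{aligned}$$

Theorem 3.1 gives $\Pr(\bar{\mathcal E}_1)\le p$.

Given the means, $\bar r_k(T)-\bar r_k(T')$ is sub-Gaussian with parameter $\nu^2(1/T-1/T')$, and $\nu^2=\delta\lambda/(2\log n)$. By Fact 1, each of the $K\binom n2$ conditions in $\mathcal E_2$ fails with probability at most $2n^{-2b}$. Hence $\Pr(\bar{\mathcal E}_2)\le Kn^{2-2b}$.

The initial pooled mean $\bar r_{0,2K}$ is the plain average of $2K$ rewards. So $\mu_k-\bar r_{0,2K}$ is sub-Gaussian with parameter $(1-1/K)\sigma_0^2+\nu^2/(2K)\le\sigma_0^2$. Put $Q=Kn^{-B^2}$ and $u=B/(a_K\sigma_0)$. As $\alpha<1<B$ and $p<1$,

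$$\Pr(\bar{\mathcal E}_3)\le Ke^{-(B-\alpha/2)^2/(2\sigma_0^2)}\le Qe^{pu/2}\le Qe^{u/2}.$$

Using $e^{-x}\le1/(ex)$, $N\le n/K$ and $n\ge140$, we have

$$Q\le\frac{4\lambda K}{en\log n}\le\frac{2p^2}{ea_K^2\log^2n}\le e^{-5}p^2,\qquad \frac u2\le\frac12+\frac{u^2}8=\frac12+\frac{\log(K/Q)}{4a_K^2}\le\frac34+\frac{\log(1/Q)}{16}.$$

Thus $\Pr(\bar{\mathcal E}_3)\le e^{3/4}Q^{15/16}\le e^{-63/16}p\le0.02p$.

To obtain (6), it remains to show that $J_n=i^*$ when all three events hold. Since $w_0\lambda/T\le w/y=v$, the event $\mathcal E_2$ gives, for $2K\le t\le n$,

$$|\bar r_{k,t}-\mu_k|\le\theta\sqrt{v_{k,t}},\qquad |\bar r_{k,t}-\bar r_{k,n}|\le\theta\sqrt{v_{k,t}}.\tag{7}$$

**The best arm has the most pulls.** Suppose for now that $z\ge\mu_*$. By (7), we always have $\bar r_0\le\max_k\bar r_k\le z+\theta$. If arm $k$ is pulled when its count is $T\ge N$, then $U\ge z$ and $y\ge49$. So (5) gives

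$$y(z-\bar r)\le\theta+\sqrt{y+2}\le1.05\sqrt y.$$

By (7) and $v\le1/y$, it follows that

$$z-\min\{\mu_k,\bar r_{k,n}\}\le\frac{1.05+\theta}{\sqrt y}=\alpha\sqrt{N/T}.\tag{8}$$

On $\mathcal E_1$, no suboptimal arm can satisfy (8), so each has at most $N$ pulls. The best arm therefore has at least $n-(K-1)N\ge4N+1$ pulls. Applying (8) to it with $T=4N$ gives

$$z-\min\{\mu_*,\bar r_{i^*,n}\}\le\alpha/2.\tag{9}$$

Whether or not $z\ge\mu_*$, we now know that $z\le\mu_*+\alpha/2$. On $\mathcal E_3$, this implies $z\le\bar r_{0,2K}+B$. Lemma A.1 then gives

$$z-\max\{\mu_k,\bar r_{k,n}\}\ge\sqrt{v_{k,n}}\,/8\qquad\text{for every }k.\tag{10}$$

In particular $z\ge\mu_*$, so the count bounds and (9) do hold.

**The best arm has the highest sample mean.** Suppose that $\bar r_{k,n}\ge\bar r_{i^*,n}$ for some $k\ne i^*$. By (9) and (10), $\sqrt{v_{k,n}}\le4\alpha$. Also $\sqrt{v_{i^*,n}}\le\sqrt{\lambda/(4N)}\le\alpha/2$. Then (7) gives $\mu_*-\mu_k\le4.5\,\theta\alpha<\alpha$, contrary to $\mathcal E_1$.

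In state $n$, we thus have $w_{i^*}\ge w_k$ and $\bar r_{i^*}>\bar r_k$ for every $k\ne i^*$. Hence $\bar r_{i^*}>\bar r_0$, and

$$\hat\mu_{i^*}-\bar r_0=w_{i^*}(\bar r_{i^*}-\bar r_0)\ge w_k(\bar r_{i^*}-\bar r_0)>w_k(\bar r_k-\bar r_0)=\hat\mu_k-\bar r_0.$$

So $J_n=i^*$. ∎

### A.4 Proof of Theorem 5.2

Take $\theta=\eta\sqrt{\beta_1}$. Since $\rho^2\ge1/\beta_1$ and $\beta_1\le37/36$, we have $\theta\le\beta_1/(4+\sqrt{\beta_1})<0.205$. With this choice, $m=\theta^2/\lambda$ and the last term of (1) is $2Kn^{1-b}$.

The claim is trivial if $mK\le1$ or $b\le1$. Otherwise $\lambda<\theta^2K<K/23$ and $Kn^{2-2b}\le Kn^{1-b}$. As $n\ge4(K-1)\ge140$, Theorem 5.1 applies. Since $1.05+\theta\le1.05(1+\eta)$ and $H_b/(K\sigma_0^2)\ge\lambda$, it is enough to check that

$$1.75\,a_K\sqrt{K+3}\le2c_K\big(\sqrt{K-1}+1\big).$$

For $K\ge37$, we have $1.75\sqrt{K+3}\le2\sqrt{K-1}$ and

$$\frac{c_K}{a_K}\ge4\sqrt{\log K\cdot\log\frac K{4\sqrt{2\pi}\log K}}>1,$$

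because the middle expression increases with $K$ and exceeds $1.1$ at $K=37$. For $K=36$, we have $c_{36}>1.69$, so the left side is below $23.2$ and the right side is above $23.3$. ∎

### A.5 A Lemma

We keep the hypotheses of Theorem 5.1 and the normalization and notation of Appendix A.3.

**Lemma A.1.** *On $\mathcal E_2$, if $z\le\bar r_{0,2K}+B$, then (10) holds.*

*Proof.* Denote

$$\ell=\sqrt{B^2+1/W},\qquad g=\bar r_0+\ell-z,\qquad \phi=\sqrt{1+y+1/W}-\ell=\frac{y-1/(4\lambda)}{\sqrt{1+y+1/W}+\ell}.$$

The quantity $g$ is common to all arms, and $g_{2K}\ge0$ by hypothesis. The numerator of $\phi$ lies in $[7y/8,y]$. Its denominator lies in $[2,\,2\sqrt{(1+v/W)/v}\,]$, and $v/W\le\lambda/(2K)\le1/46$. So (5) becomes

$$\frac{U-z}v=g+\phi-y(z-\bar r),\qquad\text{with}\quad0.43\,y\sqrt v\le\phi\le y/2.\tag{11}$$

We claim that

$$g_t\ge-w_0/10\qquad\text{for }2K\le t\le n.\tag{12}$$

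Granting this, take a state that attains the minimum in (3). There every arm has $U\le z$. Since $w_0\le w\le y\sqrt v$, (11) and (12) give $z-\bar r\ge0.33\sqrt v$. Then (10) follows from (7), because $0.33-\theta\ge1/8$ and $v$ never increases.

The idea behind (12) is that, while $g<0$, only arms with high sample means are pulled, and these can hardly lower $g$. To make this precise, write

$$Wg=\sum_kf_k+\Big(\sqrt{B^2W^2+W}-W\Big),\qquad f_k=w_k(\bar r_k-z+1).\tag{13}$$

The square root has derivative at least $B\ge1$ in $W$, so the bracket never decreases during the run. Each $f_k$ changes only when arm $k$ is pulled.

*One arm.* Suppose an arm is pulled in a state with values $T,y,v,w,\bar r,f,g$. Mark its values in any later state with primes, and put $x=w'-w$. A single pull raises $w$ by $v/(T+1+\lambda)$, so $x\ge w_0v^2/2$. Also $\theta^2\le7/160\le v^2/10+w/20$, because $w=1-v$. Together these give $\theta^2w_0\le x/5+w_0w/20$.

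Since $\lambda(1/T-1/T')=x/(ww')$ and $\theta^2\le1/20$, the event $\mathcal E_2$ yields

$$w'^2(\bar r'-\bar r)^2\le\theta^2x\,\frac{w_0w'}{w}\le\theta^2x(w_0+x)\le\frac{x^2}4+\frac{xw_0w}{20}\le\Big(\frac x2+\frac{w_0w}{20}\Big)^2.$$

The pulled arm has $U\ge z$, so (11) gives $\bar r-z+1\ge1/2-g/y$. Therefore

$$f'-f=x(\bar r-z+1)+w'(\bar r'-\bar r)\ge-\frac xy\,g-\frac{w_0w}{20}.\tag{14}$$

*All arms.* Suppose $g_t<0$, and let $s<t$ be the last earlier state with $g_s\ge0$. For the single pull made in state $s$, we have $x\le1/\lambda\le y$. Hence (13) and (14) give

$$W_{s+1}g_{s+1}\ge(W_s-1)g_s-w_0/20\ge-w_0/20.$$

In states $s+1,\dots,t-1$ we have $g<0$. For each arm $k$ pulled in these states, apply (14) from its first such pull to state $t$. This gives $f_{k,t}-f_{k,s+1}\ge-w_0w_{k,t}/20$, which also holds for the arms not pulled. Summing in (13),

$$W_tg_t\ge-\frac{w_0}{20}(1+W_t)\ge-\frac{w_0}{10}W_t.$$

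This proves (12). ∎

### A.6 Standard Facts

**Fact 1** (Sub-Gaussian tails). If the $X_i$ are independent, centered and $s_i^2$-sub-Gaussian, then $X=\sum_ic_iX_i$ is sub-Gaussian with parameter $s^2=\sum_ic_i^2s_i^2$. Any centered $s^2$-sub-Gaussian variable $X$ satisfies $\Pr(X\ge x)\le e^{-x^2/(2s^2)}$ for $x\ge0$.

**Fact 2** (Gaussian maxima). The expected maximum of $K$ independent standard normal variables increases with $K$ and is at most $\sqrt{2\log K}$. At $K=36$ it equals $2.118$ to three decimals (Harter, 1961). This tabulated value is needed only to match the published constant at $K=36$. For all other purposes, one may take $a_K=\sqrt{2\log\max\{K,37\}}$.
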